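\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\Sout}{\mathcal{S}^{\mathrm{out}}}
\newcommand{\Sin}{\mathcal{S}^{\mathrm{in}}}
\newcommand{\sub}{\subseteq}
\newcommand{\dom}{\sqsupseteq}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

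\title{Dominance constraints on disjoint labels: a dichotomy for finitely many forbidden patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the election of a best committee of size $k$ when the candidates carry disjoint labels, and the outcome must respect quotas and dominance constraints between the labels. Committees are compared by an oracle for an order satisfying fixed-cardinality responsiveness. Ianovski solved this problem in polynomial time for tree-like dominance graphs, a class defined by forbidding one pattern on three labels. We settle every class defined by finitely many forbidden patterns. If one forbidden pattern is a disjoint union of fences and out-tripods, and one is a disjoint union of fences and in-tripods, there is a polynomial time algorithm. It is deterministic for strictly responsive orders, which include weakly separable scores, leximax and leximin, and randomised for the other responsive orders. For every other finite set of patterns the decision problem is $\NP$-complete, already for single non-transferable vote.
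\end{abstract}

\section{Introduction}

The rules governing the composition of a committee are often comparative. A university senate may need at least as many academics as administrators, and a company board at least as many independent directors as executives. Each such rule is easy to obey. The trouble starts when many are in force together, because giving a seat to one group can then oblige us to give seats to several others, and the seats are limited.

Ianovski \cite{Ianovski} formalised these rules as \emph{dominance constraints}. He showed that finding the best committee is $\NP$-hard even if the groups are disjoint, and that it becomes polynomial if the constraints are also \emph{tree-like}: no group is dominated by two groups that are unrelated to each other. This is a severe restriction. A senate in which administrators may outnumber neither the academics nor the students already violates it.

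The restriction is local, in that it forbids one small pattern. We can therefore ask which other patterns a designer could forbid instead, and still be able to compute the outcome. This paper answers that question for every finite list of patterns.

\subsection{Related work}

Elections with quotas on labels were studied by Bredereck et al.\ \cite{Bredereck} and Celis et al.\ \cite{Celis}. The closest work to ours is \cite{Ianovski}, whose model we adopt and whose Theorem 3.3 we extend.

With one candidate per label and additive scores, the problem is to find a heaviest ideal of given size in a partial order, a form of partial-order knapsack. Hardness results and tractable cases appear in Johnson and Niemi \cite{Johnson} and Faigle and Kern \cite{Faigle}. Kolliopoulos and Steiner \cite{Kolliopoulos} handle the two-dimensional orders.

Our proof passes through independent sets in graphs with no long induced subdivided claws, the classes singled out by Alekseev \cite{Alekseev}. Maximum weight independent set is solvable in quasi-polynomial time without long induced paths \cite{GL,PPR} or long claws \cite{GLMPPR}. Recent polynomial algorithms treat graphs that exclude both a long claw and an induced biclique \cite{CR}, and list 3-colouring without long induced paths \cite{List}. These theorems do not answer our question. Our graphs are bipartite, so a heaviest independent set is easy to find in any case. What is hard is to prescribe the number of vertices on each side, and to work with an order that need not come from weights.

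We borrow several ideas. Splitting a problem into level sets is familiar from convex closure problems \cite{HQ}. Dynamic programming over \emph{containers}, supersets of separators that avoid the solution, is due to Abrishami et al.\ \cite{Abrishami}. Combining duality with $\varepsilon$-nets goes back to Alon and Kleitman \cite{AK}, and was used to separate cliques from independent sets by Bousquet et al.\ \cite{BLT}. Neighbourhoods that meet many short paths drive the algorithm of \cite{PPR}. The algorithm of \cite{List} uses a weighted separation statement similar in spirit to our Lemma~\ref{lem:forget}.

\subsection{Our contribution}

For disjoint labels, we determine the complexity of the constrained election problem on every class of dominance graphs defined by finitely many forbidden patterns. Theorem~\ref{thm:hard} gives the $\NP$-complete cases, and Theorem~\ref{thm:main} solves all the remaining ones in polynomial time, with arbitrary interval constraints and labels of any size. The algorithm is deterministic if the order on committees is strictly responsive, and randomised if it is only responsive. The degree of the polynomial depends on the patterns, and is very large.

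In particular, forbidding a single pattern gives a tractable class if the pattern is a disjoint union of fences, and a hard one otherwise. The tree-like case of \cite{Ianovski} is that of a fence on three vertices.

\section{Preliminaries}

\subsection{Committees and constraints}

We are given a set $C$ of $m$ candidates, a committee size $k$, pairwise disjoint \emph{labels} $\lambda_1,\lambda_2,\dots\sub C$, and constraints of two kinds on a committee $X\sub C$:
\begin{itemize}
\item $\Interval(a,b,\lambda_i)$, which requires $a\leq|X\cap\lambda_i|\leq b$;
\item $\Dominance(\lambda_i,\lambda_j)$, which requires $|X\cap\lambda_i|\geq|X\cap\lambda_j|$.
\end{itemize}
A committee meeting all the constraints is \emph{valid}. The votes enter through a weak order $\succeq$ on subsets of $C$, which we query by an oracle at unit cost.

\begin{definition}
The order $\succeq$ satisfies \emph{fixed-cardinality responsiveness}, or is \emph{responsive} for short, if $X\succeq Y$ implies $X\cup Z\succeq Y\cup Z$ whenever $|X|=|Y|$ and $Z$ is disjoint from $X\cup Y$. It is \emph{strictly responsive} if the converse implication holds as well.
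\end{definition}

\begin{example}
A weakly separable rule compares committees by the sum of their members' scores, and so is strictly responsive. Under single non-transferable vote (SNTV) a candidate's score is the number of voters who rank that candidate first. Leximax and leximin are strictly responsive too. On sets of equal size they are induced by the scores $(m+1)^{j}$ and $-(m+1)^{-j}$ respectively, for a candidate in the $j$th worst indifference class.
\end{example}

\begin{definition}
The \emph{constrained winner election} problem asks for a $\succeq$-best valid committee of size $k$, if a valid one exists. The \emph{constrained winner existence} problem asks whether some valid committee of size $k$ is at least as good as a given reference committee.
\end{definition}

\subsection{Patterns}

The \emph{dominance graph} is the transitive closure of the digraph on the labels with an edge $(\lambda_i,\lambda_j)$ for each constraint $\Dominance(\lambda_i,\lambda_j)$. It may have cycles, and we ignore loops. A \emph{pattern} is a nonempty finite transitive digraph. For a set $\CH$ of patterns, a dominance graph is \emph{$\CH$-free} if no induced subgraph is isomorphic to a member of $\CH$.

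A \emph{subdivided claw} is a tree made of three paths, its \emph{arms}, that share one end, its \emph{centre}.

\begin{definition}
A \emph{fence} is a path, possibly a single vertex, oriented so that every vertex is a source or a sink. A \emph{tripod} is a subdivided claw oriented in the same manner. It is an \emph{out-tripod} if its centre is a source, and an \emph{in-tripod} otherwise.

We write $\Sout$ for the set of patterns whose components are fences and out-tripods, and $\Sin$ for those whose components are fences and in-tripods. A set $\CH$ is \emph{tame} if it meets both $\Sout$ and $\Sin$.
\end{definition}

\begin{example}
A disjoint union of fences is tame by itself. Thus tame sets are excluded by the tree-like graphs (the fence $x\to z\leftarrow y$), the series-parallel orders (the fence on four vertices), the interval orders (two disjoint edges), and the orders of bounded width (a set of isolated vertices). Two-dimensional orders contain fences of every length, but they exclude the tame set consisting of the two tripods with arms of two edges.
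\end{example}

\subsection{Tools}

Besides Hall's theorem and the minimax theorem, we use the following.
\begin{itemize}
\item \emph{Sidorenko's inequality for trees} \cite{Sidorenko}. Suppose a relation between two finite probability spaces holds with probability $\beta$. Map the vertices of a tree with $e$ edges independently at random, one colour class into each space. Then all edges satisfy the relation with probability at least $\beta^e$.
\item \emph{Sauer's lemma and $\varepsilon$-nets} \cite{Sauer,HW}. A finite set system of VC-dimension at most $d$ has at most $(n+1)^d$ traces on any $n$ points. For every distribution on the points, some set of size bounded in terms of $d$ and $\varepsilon$ meets every member of probability at least $\varepsilon$.
\item \emph{The isolation lemma} \cite{MVV}. Give $n$ elements independent uniform weights from $\set{1,\dots,2n}$. Any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.
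\end{itemize}

In an undirected graph, $N(D)$ is the set of vertices outside $D$ with a neighbour in $D$, $N[D]=D\cup N(D)$, and $\cc(D)$ is the set of components of the subgraph induced by $D$. We write $T_t$ for the subdivided claw with arms of $t$ edges, and $F_t$ for $t$ disjoint copies of $T_t$.

\section{Forbidden patterns and closed sets}

We begin with the negative half. Like the reduction in \cite{Ianovski}, ours represents subgraphs as committees, but it must also avoid the patterns.

\begin{theorem}\label{thm:hard}
Let $\CH$ be a finite set of patterns that is not tame. The constrained winner existence problem with disjoint labels and an $\CH$-free dominance graph is $\NP$-complete for SNTV.
\end{theorem}
\begin{proof}
Membership in $\NP$ is clear. Let $g\geq3$ exceed the size of every pattern in $\CH$. We reduce from the question of whether a graph $(\CV,\CE)$ has a clique of size $\kappa$, where we may assume $2\leq\kappa<|\CV|$ and $|\CE|\geq\binom\kappa2$.

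Replace each vertex by a cycle of length $L=g|\CV|^2$. Replace each edge by a path with $g$ inner vertices joining the two cycles, so that the ends of these paths are at least $g$ apart along every cycle. Call the result $\Gamma$, and let $W=|\CE|+1$. Edges of the cycles have weight $W$ and their vertices $-W$. Edges of the paths have weight $1$ and their inner vertices $-1$. An \emph{element} is a vertex or an edge. Put $k=2L\kappa+(2g+1)\binom\kappa2$.

A clique of size $\kappa$ gives a subgraph of $\Gamma$ with $k$ elements and weight $\binom\kappa2$. Conversely, take a subgraph with $k$ elements and weight at least $\binom\kappa2$. A path contributes $1$ if it is wholly present and at most $0$ otherwise. A cycle contributes $0$ if it is wholly present or wholly absent, and at most $-W$ otherwise. So no cycle is partly present, and at least $\binom\kappa2$ paths are present along with the cycles at their ends. Since $k<2L(\kappa+1)$, at most $\kappa$ cycles are present, and we have a clique.

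Suppose $\CH$ misses $\Sout$. Make each element a candidate with its own label, and let each vertex dominate its incident edges. The valid committees are the subgraphs of $\Gamma$. Any set of fewer than $g$ labels induces a member of $\Sout$, so the dominance graph is $\CH$-free. An element of weight $\omega$ receives $W+\omega$ first-place votes, and the target score is $Wk+\binom\kappa2$.

If instead $\CH$ misses $\Sin$, reverse all the constraints. Small sets of labels now induce members of $\Sin$, and the valid committees are the complements of subgraphs. An element of weight $\omega$ receives $W-\omega$ votes. The committee size $k^*\geq1$ is the number of elements less $k$. As $\Gamma$ has total weight $|\CE|$, the target is $Wk^*-|\CE|+\binom\kappa2$.

In both cases, add a reference committee of new candidates whose total score is the target. They form one isolated label, which an interval constraint bars from election.
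\end{proof}

These turn out to be the only hard cases.

\begin{theorem}\label{thm:main}
Fix a tame set of patterns $\CH$. Consider the instances of constrained winner election in which:
\begin{enumerate}
\item the labels are disjoint;
\item the dominance graph is $\CH$-free;
\item the order $\succeq$ is responsive.
\end{enumerate}
There is a randomised algorithm that solves them with probability at least $1-2^{-s}$, in time polynomial in the input size and $s$. If $\succeq$ is strictly responsive, there is a deterministic polynomial time algorithm.
\end{theorem}

The proof rests on a decomposition of bipartite graphs, which we establish in Section~\ref{sec:containers}. For a tuple of vertices $A$, let $Z(A)$ be the set of vertices adjacent to every entry of $A$.

\begin{proposition}\label{prop:decomp}
For every $t\geq2$ there are $r$ and $c^*$ with the following property. Let $G$ be a bipartite graph in which no component contains an induced $F_t$. Let $\CZ$ consist of all unions of at most $c^*$ sets $Z(A)$, where $A$ ranges over $r$-tuples. Then for every maximal independent set $I$ there is a family $\CD$ of connected sets, including the components of $G$, such that for each $D\in\CD$:
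\begin{enumerate}
\item some $Y_D\in\CZ$ contains $N(D)$ and is disjoint from $I$;
\item if $|D|\geq2$, some $Z_D\in\CZ$ meets $D$, is disjoint from $I$, and satisfies $\cc(D\setminus Z_D)\sub\CD$.
\end{enumerate}
\end{proposition}

We derive the theorem in three steps. The first removes the labels and the quotas, the second turns the problem into one about independent sets, and the third is a dynamic program.

\begin{proof}[Step 1: layers]
Place any unlabelled candidates in a new, unconstrained label. Write $i\dom j$ if $i=j$ or the dominance graph has the edge $(\lambda_i,\lambda_j)$. Let $l_i$ be the largest lower bound on a label $\lambda_j$ with $i\dom j$, or $0$ if there is none. Let $u_i$ be the least among the sizes and upper bounds of the labels $\lambda_j$ with $j\dom i$. Then $i\dom j$ implies $l_i\geq l_j$ and $u_i\geq u_j$. A committee with $n_i$ members from each $\lambda_i$ is valid exactly when $l_i\leq n_i\leq u_i$ for all $i$, and $n_i\geq n_j$ whenever $i\dom j$. If some $l_i>u_i$ we report that no committee is valid.

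Sort each label by the order on singletons, and let $c_{i,\ell}$ be the $\ell$th best member of $\lambda_i$. Define
\[
O=\set{c_{i,\ell}:\ell\leq l_i},\qquad P=\set{c_{i,\ell}:l_i<\ell\leq u_i}.
\]
On $P$, let $c_{i,\ell}\dom c_{j,\ell'}$ if $\ell=\ell'$ and $i\dom j$. The candidates with a given $\ell$ form a \emph{layer}, and different layers are unrelated. Call $U\sub P$ \emph{closed} if $d\in U$ and $c\dom d$ imply $c\in U$.

If $U$ is closed, then $O\cup U$ is valid. The bounds clearly hold. Suppose $i\dom j$ and $c_{j,\ell}\in O\cup U$, so that $\ell\leq u_j\leq u_i$. Either $c_{i,\ell}\in O$, or else $\ell>l_i\geq l_j$, in which case $c_{j,\ell}\in U$ and hence $c_{i,\ell}\in U$. Thus $n_i\geq n_j$.

Conversely, let $X$ be valid, and let $X^*$ consist of the best $n_i$ members of each $\lambda_i$. Exchanging one candidate at a time, responsiveness gives $X^*\succeq X$. Moreover $O\sub X^*$, and $X^*\setminus O$ is closed.

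By responsiveness it is therefore enough to find a best closed set of size $k'=k-|O|$, and add $O$ to it. We call such a closed set \emph{optimal}.
\end{proof}

\begin{proof}[Step 2: independent sets]
Let $n=|P|$. Build a bipartite graph $G$ with vertices $c^+$ and $c^-$ for each $c\in P$, and an edge $c^-d^+$ whenever $c\dom d$, including $c=d$. For a set of vertices $J$, put $J^+=\set{c:c^+\in J}$. An independent set contains at most one of $c^+,c^-$ for each $c$. It follows that $J\mapsto J^+$ is a bijection from the independent sets of size $n$ to the closed sets.

Take $H_1\in\CH\cap\Sout$ and $H_2\in\CH\cap\Sin$, and let $t=2\max(|H_1|,|H_2|)+2$. We claim that no component of $G$ contains an induced $F_t$.

Such a copy would lie in one layer. Consider its non-leaf vertices. Each has at least two neighbours in the copy, and the copy has no 4-cycle. If $c\dom d$, then $N(d^-)\sub N(c^-)$ and $N(c^+)\sub N(d^+)$. So distinct non-leaves of the same sign come from unrelated candidates. If $d\dom c$, then every neighbour of $d^+$ is adjacent to every neighbour of $c^-$. So non-leaves $d^+$ and $c^-$ never have $d\dom c$, and in particular $d\neq c$.

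The non-leaves therefore come from distinct labels, which induce $t$ disjoint tripods with arms of $t-1$ edges. At least half of these tripods are of the same kind. They contain $H_1$ or $H_2$, with one component in each tripod, a contradiction.
\end{proof}

\begin{proof}[Step 3: the dynamic program]
Suppose an optimal set exists. Choose weights $w:P\to\set{1,\dots,2n}$ at random. With probability at least $1/2$, some optimal set differs in weight from every other optimal set. If $\succeq$ is strictly responsive we instead take $w\equiv1$, and break the ties of $\succeq$ lexicographically along a fixed list of the candidates. By strictness the refined order is responsive, and it has only one optimal set. In either case let $I$ be the independent set corresponding to the distinguished optimum. It is maximal, as it has size $n$.

The \emph{profile} of a set of vertices $J$ is $(|J|,|J^+|,w(J^+))$. There are polynomially many profiles. We will use the following fact.

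\begin{quote}
$(*)$ Suppose $N(E)\cap I=\emptyset$. If $J\sub E$ is independent, has the profile of $I\cap E$, and $J^+\succeq(I\cap E)^+$, then $J=I\cap E$.
\end{quote}

Indeed, $(I\setminus E)\cup J$ is independent and has the profile of $I$. By responsiveness it represents an optimal set, so it equals $I$.

To \emph{prune} a family of sets is to keep, for each profile that occurs, one member $J$ with a best $J^+$. For families living on disjoint sets of vertices, $\bigotimes$ denotes the family of all unions of one member from each, with the empty product being $\set{\emptyset}$. We can prune a product in polynomial time by multiplying in one factor at a time and pruning after each. By responsiveness, whatever completes a discarded set completes its replacement at least as well, and with the same profile.

Let $\CZ$ be as in Proposition~\ref{prop:decomp}. It has polynomial size and does not depend on $I$. A \emph{block} is a component of $G-Y$ for some $Y\in\CZ$. For each block $E$ we keep a table $M_j[E]$ of independent subsets of $E$. The table $M_0[E]$ contains $\emptyset$, and also $E$ if $|E|=1$. The table $M_{j+1}[E]$ is obtained by pruning
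\[
M_j[E]\ \cup\ \bigcup_{Z\in\CZ}\ \bigotimes_{K\in\cc(E\setminus Z)}\ \bigcup_{Y\in\CZ}\ \bigotimes_{E'\in\cc(G-Y)}\set{J\cap K:J\in M_j[E']}.
\]
All these sets are independent, since no edge joins two components. Pruning from the inside outwards, a round takes polynomial time.

Let $\CD$ be the family that Proposition~\ref{prop:decomp} provides for $I$. If $D\in\CD$, then a component of $G-Y_D$ that meets $D$ lies inside $D$, because $N(D)\sub Y_D$. We claim that each such component $E$ has $I\cap E\in M_j[E]$ for all $j\geq|D|-1$. Since $N(E)\sub Y_D$ avoids $I$, fact $(*)$ shows that $I\cap E$ survives pruning whenever it belongs to the displayed family.

We argue by induction on $|D|$, the case $|D|=1$ being covered by $M_0$. For $|D|\geq2$, choose $Z=Z_D$. Each $K\in\cc(E\setminus Z)$ lies in some $D'\in\cc(D\setminus Z)$, which is a smaller member of $\CD$. For this $K$ choose $Y=Y_{D'}$. By induction, every $E'\in\cc(G-Y)$ that meets $K$ has $I\cap E'\in M_{j-1}[E']$, and the other components contribute the empty set. As $Y$ avoids $I$, the inner product contains $I\cap K$. As $Z$ avoids $I$, the outer product contains $I\cap E$. This proves the claim.

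For a component $D$ of $G$ we may take $Y_D=\emptyset$, so $I\cap D\in M_{2n}[D]$. By $(*)$, the pruned product of these tables contains $I$. Among its members with $|J|=n$ and $|J^+|=k'$ we choose one with a best $J^+$ and return $O\cup J^+$. If there is no such member, we report that no committee is valid. Any committee returned is valid whatever the weights were, so the best result of $s$ independent runs is correct with probability at least $1-2^{-s}$.
\end{proof}

Randomness is never needed if the fence on four vertices is excluded, as it is in the tree-like case. After mutually dominating candidates are merged, $P$ is then series-parallel \cite{VTL}. A closed set of a parallel composition is a union of closed sets of the parts. A closed set of a series composition is either a closed set of the dominating part, or all of that part together with a closed set of the other. So we can follow Step 1 by computing a best closed set of each size along the decomposition.

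\section{Long claws and containers}\label{sec:containers}

It remains to prove Proposition~\ref{prop:decomp}. We will take the graph apart by deleting sets $Z(A)$ that avoid $I$. The number of deletions is unbounded, whereas the boundary of each piece must fit in a container of bounded description. We therefore attach a number $\pi$ to the tuples responsible for the boundary. Lemma~\ref{lem:container} shows that bounded $\pi$ gives a container. Lemma~\ref{lem:forget} shows that a constant number of deletions reduces a large $\pi$ by a constant factor, which more than pays for those deletions.

Throughout, $G$ is bipartite with no induced $F_t$, and $I$ is a maximal independent set. Let $h$ be the number of vertices of $F_t$, and $r=h^2$. If a graph has $F_t$ as a subgraph, then its 1-subdivision, obtained by subdividing each edge once, has an induced $F_t$. Hence $G$ contains no such 1-subdivision as an induced subgraph.

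Two sets are \emph{apart} if they are disjoint and no edge joins them. Two connected sets, each with at least two vertices, that are not apart are joined by an edge.

\begin{definition}
Two vertices, possibly equal, \emph{conflict} if they have a common neighbour in $I$. A set is \emph{conflict-free} if no two distinct members conflict, and $\pi(X)$ is the largest size of a conflict-free subset of $X$.

An \emph{anchor} is an $r$-tuple in which entries at different positions do not conflict. A \emph{cut of cost $c$} is a union of at most $c$ sets $Z(A)$, with each $A$ an anchor.
\end{definition}

Every cut is disjoint from $I$. A vertex $u\in I$ conflicts with nothing, so $(u,\dots,u)$ is an anchor and $N(u)$ is a cut of cost one. Below, \emph{bounded} means bounded in terms of $t$ and any parameters named.

\begin{lemma}\label{lem:cover}
Let $\CT$ be a set of $r$-tuples and $\CK$ a family of vertex sets, and let each $K\in\CK$ come with a random subset $Q_K\sub K$ of size at most $s$. Suppose that for every distribution of $K$ over $\CK$ there is an $A\in\CT$ such that $Z(A)$ meets $Q_K$ with probability at least $\gamma>0$. Then some union of sets $Z(A)$ with $A\in\CT$, their number bounded in terms of $s$ and $\gamma$, meets every member of $\CK$.
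\end{lemma}
\begin{proof}
By the minimax theorem there is a distribution on $\CT$ under which, for every $K$, the set $Z(A)$ meets $Q_K$ with probability at least $\gamma$. So every $K$ has a vertex $v$ for which $\CT_v=\set{A\in\CT:v\in Z(A)}$ has probability at least $\gamma/s$. A $(\gamma/s)$-net finishes the proof, once we bound the VC-dimension of the sets $\CT_v$.

The neighbourhoods of $G$ shatter no $h$ vertices. Such vertices would lie on one side, and by choosing neighbours of suitable pairs we would obtain an induced 1-subdivision of $F_t$. If the sets $\CT_v$ shatter $d$ tuples, Sauer's lemma applied to their entries gives $2^d\leq(dr+1)^h$, which bounds $d$.
\end{proof}

\begin{lemma}\label{lem:conflict}
Let $\nu$ be a distribution on the vertices with $\nu(N(u))\leq\delta$ for all $u\in I$. If two independent samples conflict with probability $\beta$, then $\beta^h\leq h^2\delta$.
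\end{lemma}
\begin{proof}
Fix a common neighbour in $I$ for every conflicting pair. Add edges to $F_t$ to make a tree, and sample $x_v$ from $\nu$ independently for each of its vertices $v$. By Sidorenko's inequality, with probability at least $\beta^h$ the ends of every edge $e$ receive conflicting samples. Let $u_e$ be their fixed common neighbour.

In this event some $u_e$ is adjacent to an $x_v$ with $v\notin e$. Otherwise the $x_v$, which lie on one side, and the $u_e$, which lie on the other, would all be distinguished by their adjacencies, and would induce the 1-subdivision of the tree. But $x_v$ is independent of the samples at the ends of $e$, so each of these fewer than $h^2$ adjacencies has probability at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:hit}
For all $s$ and $\varepsilon>0$ there are $\delta,\gamma>0$, depending only on $s,\varepsilon,t$, with the following property. Let $(Q,S)$ be a random pair of sets with $\emptyset\neq Q\sub S$ and $|S|\leq s$, and let $(Q',S')$ be an independent copy. Suppose that:
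\begin{enumerate}
\item each $u\in I$ has a neighbour in $S\setminus Q$ with probability at most $\delta$;
\item an edge joins $Q$ to $S'$ with probability at least $\varepsilon$.
\end{enumerate}
Then for some anchor $A$, the set $Z(A)$ meets $Q$ with probability at least $\gamma$.
\end{lemma}
\begin{proof}
Let $\alpha=(\varepsilon/s^2)^r$. Choose $\delta$ with $r^2(2h^2\delta)^{1/h}\leq\alpha/2$, and let $\gamma=\min(\delta,\alpha/2)$. If some $u\in I$ has a neighbour in $Q$ with probability at least $\delta$, take $A=(u,\dots,u)$.

Otherwise the law $\nu$ of a uniform vertex of $S$ has $\nu(N(u))\leq2\delta$ for all $u\in I$. Let $v$ be a uniform vertex of $Q$, and let $A$ consist of $r$ samples from $\nu$, independent of each other and of $v$. Each sample is adjacent to $v$ with probability at least $\varepsilon/s^2$, so by Jensen's inequality $v\in Z(A)$ with probability at least $\alpha$. By Lemma~\ref{lem:conflict}, $A$ fails to be an anchor with probability at most $\alpha/2$. Hence some fixed anchor has $v\in Z(A)$ with probability at least $\alpha/2$.
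\end{proof}

\begin{lemma}\label{lem:pack}
Let $\CK$ be a family of connected sets with between $2$ and $s$ vertices, no $d$ of which are pairwise apart. Some cut, of cost bounded in terms of $s$ and $d$, meets all of them.
\end{lemma}
\begin{proof}
Among any $d$ samples from a distribution on $\CK$, two are joined by an edge. So two independent samples are joined with probability at least $1/d^2$. Apply Lemma~\ref{lem:hit} with $Q=S=K$, and then Lemma~\ref{lem:cover}.
\end{proof}

We can now construct the containers.

\begin{lemma}\label{lem:container}
Let $X$ lie on one side of $G$, with $\pi(X)\leq q$. Let $W$ be the union of $Z(A)$ over all anchors $A$ with entries in $X$. Then $W$ is covered by sets $Z(A')$, each disjoint from $I$ and with $A'$ an $r$-tuple, whose number is bounded in terms of $q$.
\end{lemma}
\begin{proof}
We have $|X\cap I|\leq q$, and the neighbourhoods of these vertices account for all anchors with an entry in $I$. So assume $X\cap I=\emptyset$. Since $I$ is maximal, each vertex of $X$ now conflicts with itself.

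Among any $q+1$ samples from a distribution $\nu$ on $X$, two conflict. By Lemma~\ref{lem:conflict}, some $u\in I$ has $\nu(N(u))\geq h^{-2}(q+1)^{-2h}$. Lemma~\ref{lem:cover}, applied to singletons, gives a set $I_0\sub I$ with $X\sub N(I_0)$, of size bounded in terms of $q$.

For each $b\in W$ fix an anchor $(x_1(b),\dots,x_r(b))$ of neighbours of $b$ in $X$. Fix also a \emph{type} $(u_1,\dots,u_r)\in I_0^r$ with $u_a$ adjacent to $x_a(b)$. By the definition of an anchor, $u_a$ is not adjacent to $x_{a'}(b)$ for $a'\neq a$. The number of types is bounded, so it suffices to cover the set $W'$ of vertices of one type.

We claim that for any $b_1,\dots,b_h\in W'$, not necessarily distinct, there are $i\neq j$ such that $b_i$ is adjacent to $x_a(b_j)$ for two positions $a$. If not, at most $h(h-1)$ positions carry such an adjacency, and we can choose $h$ positions that carry none. For these positions $a$, the vertices $u_a$, $b_j$ and $x_a(b_j)$ induce the 1-subdivision of $K_{h,h}$, which is impossible.

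So for independent samples $b,b'$ from any distribution on $W'$, the vertex $b$ is adjacent to two entries of the anchor of $b'$ with probability at least $1/h^2$. Hence for some non-conflicting $x,x'$, the set $N(x)\cap N(x')=Z(x,x',\dots,x')$ has probability at least $1/(hr)^2$. Sets of this form avoid $I$, and by Lemma~\ref{lem:cover} a bounded number of them cover $W'$.
\end{proof}

For the next two lemmas we exclude even a single $T_t$. A \emph{leg} of a connected set $B$ is an induced path $v_0,\dots,v_t$ outside $B$ in which $v_0$, and no other vertex, has a neighbour in $B$.

\begin{lemma}\label{lem:legs}
Suppose $G$ has no induced $T_t$, and let $B$ be connected.
\begin{enumerate}
\item No three legs of $B$ are pairwise apart. Consequently a cut of bounded cost meets every leg of $B$.
\item If a connected set $K$ meets $N[B]$ and contains no leg of $B$, then every vertex of $K$ is within distance $t-1$ of $K\cap N[B]$ in $G[K]$.
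\end{enumerate}
\end{lemma}
\begin{proof}
Suppose three legs are pairwise apart, and work in the graph induced by them and $B$. Their last vertices $e_1,e_2,e_3$ have degree one there. Take a shortest path $L$ from $e_1$ to $e_2$, and a shortest path from $e_3$ to $N(L)$, ending at $z$. If $z$ has one neighbour on $L$, the two paths induce a subdivided claw. Otherwise the first and last neighbours of $z$ on $L$ are non-adjacent, as $G$ is bipartite, and deleting the vertices of $L$ between them leaves an induced subdivided claw centred at $z$. In both cases the leaves are $e_1,e_2,e_3$. The vertices $v_1,\dots,v_t$ of a leg have degree at most two, so each arm has at least $t$ edges, a contradiction. Lemma~\ref{lem:pack} now gives the cut.

For the second part, a shortest path in $G[K]$ from $K\cap N[B]$ to a vertex at distance exactly $t$ is a leg.
\end{proof}

For sets $X$ and $K$, let $X_K$ be the set of vertices of $X$ that have a neighbour in $K$. It is essential in the next lemma that $c$ does not depend on $q$.

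\begin{lemma}\label{lem:forget}
There are $c$ and $q_0$, depending only on $t$, with the following property. Suppose $G$ has no induced $T_t$, the set $X$ lies on one side, and $\pi(X)\leq q$ where $q\geq q_0$. Then there is a cut of cost $c$ such that every connected set $K$ avoiding it has $\pi(X_K)\leq0.9q$.
\end{lemma}
\begin{proof}
Let $\set{a_1,\dots,a_p}$ be a largest conflict-free subset of $X$. We may assume $p>0.9q$, so the choice of $q_0$ makes $p$ as large as we need. Write $\varphi(K)=\pi(X_K)$, and note that $\varphi$ is monotone.

If $X'\sub X$ is conflict-free, at least $|X'|$ of the $a_i$ equal or conflict with a member of $X'$. Otherwise we could exchange them for $X'$ and get a larger conflict-free set. So by Hall's theorem, for each connected $K$ we can fix a set $J_K$ of $\varphi(K)$ indices, and a conflict-free set of distinct vertices $x_{K,i}\in X_K$ for $i\in J_K$, such that $x_{K,i}$ equals or conflicts with $a_i$.

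The \emph{link} $L_{K,i}$ is $\set{a_i}$ if $x_{K,i}=a_i$. Otherwise it is a path $a_i,u,x_{K,i}$ whose \emph{middle} vertex $u$ is in $I$. For fixed $K$, a vertex of $I$ is adjacent to at most one $a_i$, at most one $x_{K,i}$, and no middle vertex. It thus has a neighbour in $L_{K,i}$ for at most two indices $i$.

\medskip\noindent\emph{Sets of small radius.}
Call $K$ \emph{compact} if $G[K]$ is connected with radius at most $3t+1$, and $\varphi(K)\geq p/20$. We first find a cut $Z_1$ of bounded cost that meets every compact set.

For compact $K$ and $i,j\in J_K$, let $Q_{K,i,j}$ be a path in $K$ with at most $6t+3$ vertices, from a neighbour of $x_{K,i}$ to a neighbour of $x_{K,j}$. The \emph{segment}
\[
S_{K,i,j}=L_{K,i}\cup Q_{K,i,j}\cup L_{K,j}
\]
is connected, contains $a_i$ and $a_j$, and has between $2$ and $6t+9$ vertices. We call these segments \emph{proper}. If $i$ or $j$ is outside $J_K$, let $Q_{K,i,j}=S_{K,i,j}$ be a single vertex of $K$.

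Draw $K$ from an arbitrary distribution on the compact sets, and $i,j$ uniformly and independently, to get a random pair $(Q,S)$. By Lemma~\ref{lem:cover}, it is enough to check the hypotheses of Lemma~\ref{lem:hit} with an $\varepsilon$ that depends only on $t$. Each $u\in I$ has a neighbour in a link of $S$ with probability at most $4/p$, so the first hypothesis holds for large $p$.

For the second, give each vertex of the tree $T_{t+2}$ a uniform index and each edge a sample of $K$, all independently. Each edge then determines a segment, and disjoint edges determine independent segments. We have $i\in J_K$ with probability at least $1/20$. Sidorenko's inequality, applied to the 1-subdivision of $T_{t+2}$, shows that all the segments are proper with probability at least $20^{-6(t+2)}$.

In that event, some two disjoint edges have segments that are not apart. Suppose otherwise, and let $B$ be the union of the three segments at the centre. The remaining segments of the three arms form three connected sets, pairwise apart and each meeting $B$. In each of them, only the arm's second segment meets $N[B]$. A path from that segment to the last has at least $t$ edges, since an edge can only join equal or consecutive segments. By the second part of Lemma~\ref{lem:legs} all three sets contain legs of $B$, contrary to the first part.

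It follows that two independent segments $S,S'$ are proper and joined by an edge with probability at least $\varepsilon_0=20^{-6(t+2)}/(3t+6)^2$. Since $X$ lies on one side, an edge from a link of $S$ to a link of $S'$ has a middle vertex as one end. There are at most four middle vertices, so such an edge exists with probability at most $16/p\leq\varepsilon_0/2$. By symmetry, an edge joins $Q$ to $S'$ with probability at least $\varepsilon_0/4$. This gives $Z_1$.

\medskip\noindent\emph{Heavy sets.}
Let $G_1=G-Z_1$. It contains $I$, and each of its balls of radius at most $3t+1$ has $\varphi<p/20$. Call a connected set $K$ of $G_1$ \emph{heavy} if $\varphi(K)>0.9p$. A heavy set has at least two vertices. We claim that no three heavy sets $K_1,K_2,K_3$ are pairwise apart.

Suppose they are. Fix $v_j\in K_j$, and let $U_j$ be the ball of radius $t$ about $v_j$ in $G_1$. More than $0.7p$ indices $i$ lie in all three $J_{K_j}$. For such an $i$, the union $B_i$ of the three links $L_{K_j,i}$ is connected, and each $K_j$ meets $N[B_i]$. By Lemma~\ref{lem:legs}, for some $j$ there is a $y\in K_j\cap N[B_i]$ within distance $t-1$ of $v_j$ in $G[K_j]$.

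Then $U_j$ contains a neighbour of one of $a_i,x_{K_1,i},x_{K_2,i},x_{K_3,i}$. If $y$ is adjacent to one of the four, take $y$. If $y$ is one of the four, take a neighbour of $y$ in $K_j$. Otherwise $y$ is adjacent to a middle vertex, which lies in $G_1$ and is adjacent to $a_i$.

There are twelve ways to choose $j$ and one of the four, so one choice serves more than $0.7p/12$ indices. The chosen vertices form a conflict-free set, so $\varphi(U_j)>p/20$, a contradiction.

\medskip\noindent\emph{Meeting the heavy sets.}
At most two components of $G_1$ contain heavy sets. In each, fix a root and divide the vertices into levels by their distance from it.

Every level is covered by two balls of radius $2t+1$ in $G_1$. This is clear for levels $d\leq t$. For $d>t$, suppose three vertices of the level are pairwise at distance more than $2t+1$. The last $t+1$ vertices of shortest paths to them from the root are then legs of the ball of radius $d-t-1$ about the root, and are pairwise apart. This contradicts Lemma~\ref{lem:legs}.

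A heavy set occupies an interval of levels. Choose one whose deepest level $d$ is least. Any heavy set of the component that misses levels $d$ and $d+1$ lies beyond them, and is apart from the chosen one. Repeat the choice among these sets. Since no three heavy sets are pairwise apart, four levels meet all heavy sets of the component. Altogether, at most sixteen balls of radius $2t+1$ meet all heavy sets.

Add to $Z_1$ a cut meeting all the legs of each of these balls. The total cost is bounded. By Lemma~\ref{lem:legs}, a heavy set avoiding the result would lie in a ball of radius $3t+1$ in $G_1$, and so have $\varphi<p/20$. Hence every connected set avoiding the cut has $\varphi\leq0.9p\leq0.9q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Suppose first that $G$ has no induced $T_t$. Take $c,q_0$ from Lemma~\ref{lem:forget}, and let $q=\max(q_0,10(2c+1)r)$. Let $\CD$ consist of the connected sets $D$ for which there is a set $X$ such that:
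\begin{itemize}
\item each vertex of $N(D)$ lies in $Z(A)$ for some anchor $A$ with entries in $X$;
\item the part of $X$ on each side of $G$ has $\pi\leq q$.
\end{itemize}
The components of $G$ qualify, with $X=\emptyset$. An anchor with $Z(A)\neq\emptyset$ has all its entries on one side, so Lemma~\ref{lem:container}, applied to each side, gives $Y_D$.

Now let $|D|\geq2$. Then $D$ has a vertex outside $I$, which has a neighbour $u\in I$. Let $Z_D$ be the union of $N(u)$ and the cuts that Lemma~\ref{lem:forget} gives for the two parts of $X$. This is a cut of cost $2c+1$, and it meets $D$.

Take $D'\in\cc(D\setminus Z_D)$, and let $K=N[D']\setminus Z_D$. The set $K$ is connected and avoids $Z_D$, so $X_K$ has $\pi\leq0.9q$ on each side. Let $X'$ consist of $X_K$ and the entries of the anchors defining $Z_D$. On each side it has $\pi\leq0.9q+(2c+1)r\leq q$. A vertex of $N(D')\cap Z_D$ is served by one of the new anchors. Any other vertex of $N(D')$ lies in $N(D)\cap K$, so all the entries of its old anchor are in $X_K$. Thus $X'$ shows that $D'\in\CD$.

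In general we can treat the components separately, so suppose that $G$ is connected and has an induced $T_t$. No $t$ induced copies of $T_t$ are pairwise apart, so by Lemma~\ref{lem:pack} a cut $Z_0$ of bounded cost meets them all. The set $I$ is a maximal independent set of $G-Z_0$, and the first case applies to that graph. Take the resulting family, read each $Z(A)$ in $G$, and add $Z_0$ to each $Y_D$. Finally add $V(G)$ to the family, with $Y_{V(G)}=\emptyset$ and $Z_{V(G)}=Z_0$. Every set we have used is a union of a bounded number of sets $Z(A)$, and we let $c^*$ be this bound.
\end{proof}

\section{Conclusion}

With disjoint labels, a finite list of forbidden patterns either leaves the constrained election problem $\NP$-hard for SNTV, or makes it polynomial for all strictly responsive orders and randomised polynomial for all responsive ones. Which of the two happens can be read off the list by looking for fences and tripods.

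Our algorithm is far from practical, and it would be useful to know how the exponent must grow with the patterns. We also do not know whether randomness, which we use only to break ties, can always be avoided for orders that are not strictly responsive. Finally, the dichotomy does not classify the hereditary classes that need infinitely many forbidden patterns, although Theorem~\ref{thm:main} applies to each of them that excludes a tame set.

\end{document}
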